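# Sequential residuals and the average causal effect of continuous interventions: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of [Kitazawa 2022] asserts that an identifiable conditional causal effect can be recovered by repeatedly subtracting conditional means. We show that it is false, so no proof at its stated strength exists. It fails even with one randomized treatment, one covariate and no unobserved variables. We prove a corrected theorem from one factorization and one change of variables: under a graphical condition, the conclusions about the observed residuals hold if and only if two independence conditions hold. The graphical condition cannot be weakened. With a nonconstant covariate, the first independence condition holds for all treatment assignments exactly when the outcome model is partially linear with independent noise.

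## 1 Introduction

A causal effect is the distribution of an outcome after some mechanisms of a model have been replaced by constants [Pearl 1995]. When some variables are unobserved, the data may not determine it. Graphical criteria for this identification problem are given in [Tian and Pearl 2002; Shpitser and Pearl 2006a, 2006b].

Once an effect is identified, it remains to compute it. One approach regresses residuals of the outcome on residuals of the treatment. It was developed for partially linear models in [Robinson 1988]; see [Naimi et al. 2026] for a recent account. For continuous and joint interventions, [Kitazawa 2022] iterates this operation and claims that it needs no restriction on functional form. We know of no other proof of that claim and no published correction.

The argument given for it has two errors. It treats a residual with conditional mean zero as independent of the regressors. These properties are known to differ; see [Patra, Sen and Székely 2016], where independent residuals are built from conditional distribution functions instead. It also infers from identifiability that intervening and conditioning agree, which fails in the front-door graph of [Pearl 1995].

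We show that these errors affect the statement itself. **We therefore do not prove the original theorem. We refute it and prove a corrected one.** The corrected proof uses no hedge criterion, no do-calculus, no induction over graphs and no lemma of the original paper. Its factorization step is a special case of the $C$-component factorization of [Tian and Pearl 2002], which we prove directly.

There are five sections. After this introduction, Section 2 fixes the notation, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Notation and Definitions

Let $\mathbf V$ and $\mathbf U$ be finite sets of observed and unobserved variables, all real and integrable. A *semi-Markovian model* on a directed acyclic graph (DAG) $G$ gives each variable a conditional law given its parents. The joint law is their product. Unobserved variables have no parents, so they are mutually independent. In the original model, each $V\in\mathbf V$ has a conditional density $p_V$ with respect to a fixed $\sigma$-finite measure, such as Lebesgue or counting measure.

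We write $Pa$, $An$ and $De$ for observed parents, proper ancestors and proper descendants. The set $Ind(Y)$ consists of the observed variables d-separated from $Y$ by the empty set: every path from such a variable to $Y$ contains a collider.

The intervention $do(\mathbf x)$ deletes the factors of $\mathbf X$ and substitutes $\mathbf x$ in the others. An effect is *identifiable* in $G$ if any two models on $G$ with the same positive observed density agree on it.

Throughout, $Y\in\mathbf V$, $\mathbf X=\{X_1,\dots,X_n\}$ with $n\ge1$, and $\mathbf Z=\mathbf V\setminus(\mathbf X\cup\{Y\})$. As in the original theorem, we always assume

$$\mathbf X\subset An(Y),\qquad \mathbf Z\cap De(\mathbf X)\cap De(Y)=\emptyset. \tag{1}$$

The laws $P(Y\mid\mathbf x,\mathbf z)$ and $P(Y\mid do(\mathbf x),\mathbf z)$ are obtained by normalizing the observational and interventional densities in $y$. Both are defined for $P$-almost every $(\mathbf x,\mathbf z)$, and equalities of conditional laws are meant in that sense.

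**Residuals.** For each $A\in\mathbf X\cup\{Y\}\cup\mathbf U$, put

$$\widetilde A^{(1)}=A-E[A\mid\mathbf Z].$$

For $1\le k<n$, leave the residuals of $X_1,\dots,X_k$ unchanged, and for every other such $A$ put

$$\widetilde A^{(k+1)}=\widetilde A^{(k)}-E[\widetilde A^{(k)}\mid\widetilde X_k^{(k)}].$$

Write $\widetilde A=\widetilde A^{(n)}$, so that $\widetilde X_k=\widetilde X_k^{(k)}$, and let $\widetilde{\mathbf V}=\{\widetilde Y\}\cup\widetilde{\mathbf X}\cup\mathbf Z$. Fix Borel versions of all the regression functions. Applying the same subtractions to a point $(\mathbf x,\mathbf z)$ defines $\widetilde{\mathbf x}$. Set

$$h_0(\mathbf z)=E[Y\mid\mathbf Z=\mathbf z],\qquad h_k(s)=E[\widetilde Y^{(k)}\mid\widetilde X_k=s]\quad(1\le k\le n).$$

Then

$$\widetilde Y=Y-c(\mathbf X,\mathbf Z),\qquad c(\mathbf x,\mathbf z)=h_0(\mathbf z)+\sum_{k=1}^{n-1}h_k(\widetilde x_k). \tag{2}$$

For a Borel set $S\subset\mathbb R$, let $\widetilde S=S-c(\mathbf x,\mathbf z)$.

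These are the residuals used in the proof and algorithms of [Kitazawa 2022]. Its theorem writes the conditional means at fixed values, so one could also read it as subtracting constants. Examples 1 and 2 below refute both readings.

## 3 Main Theorem

### 3.1 Graph structure and the original claim

**Definition 1** [Kitazawa 2022]. A graph is *available* for an effect if the effect is identifiable in it and no intervened variable has an observed parent.

**Definition 2** [Tian and Pearl 2002]. Call two observed variables *linked* if they share an unobserved parent. The *$C$-component* $\mathbf D$ of $Y$ consists of $Y$ and all variables joined to it by a chain of links.

**Claim** (main theorem of [Kitazawa 2022]). Suppose that $P(Y\mid do(\mathbf X),\mathbf Z)$ is identifiable in $G$. Then $\widetilde{\mathbf V}\cup\widetilde{\mathbf U}$ is a semi-Markovian model on a graph $\widetilde G$ with the following properties.

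**(I)** In $\widetilde G$ we have $\widetilde{\mathbf X}\subset An(\widetilde Y)\cup Ind(\widetilde Y)$, and $\widetilde G$ is available for the effect of $\widetilde{\mathbf X}$ on $\widetilde Y$.

**(II)** For all Borel $S$,

$$
\begin{aligned}
P(Y\in S\mid do(\mathbf x),\mathbf z)
&=P(\widetilde Y\in\widetilde S\mid do(\widetilde{\mathbf x}))\\
&=P(\widetilde Y\in\widetilde S\mid\widetilde{\mathbf x})\\
&=P(\widetilde Y\in\widetilde S\mid\widetilde x_n),
\end{aligned}\tag{3}
$$

where $do(\widetilde{\mathbf x})$ is computed in $\widetilde G$.

**Theorem 1.** The Claim is false. Even when $\mathbf U=\emptyset$ and $\mathbf V$ has a smooth positive density, each of (I) and (II) can fail for every choice of $\widetilde G$.

### 3.2 Corrected theorem

Consider the following conditions.

- **(A)** $\mathbf D\cap\mathbf X=\emptyset$.
- **(B)** Given $\widetilde X_n$, the residual $\widetilde Y$ is independent of $(\widetilde X_1,\dots,\widetilde X_{n-1},\mathbf Z)$.
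- **(C)** $\widetilde X_1,\dots,\widetilde X_n$ are mutually independent.

Condition (A) is automatic if $\mathbf U=\emptyset$, and (C) is automatic if $n=1$.

**Theorem 2.** Assume (A). The law of $\widetilde{\mathbf V}$ factorizes along a DAG $\widetilde G$ with vertex set $\widetilde{\mathbf V}$ satisfying (I) and (II) if and only if (B) and (C) hold.

The variables $\widetilde{\mathbf U}$ are absent from this graph. Example 4 shows that they cannot in general be kept.

With exact regressions, the algorithms of [Kitazawa 2022] return

$$\widehat\mu(\mathbf x,\mathbf z)=h_0(\mathbf z)+\sum_{k=1}^n h_k(\widetilde x_k).$$

The next result gives their error.

**Corollary 1.** Under (A),

$$E[Y\mid do(\mathbf x),\mathbf z]-\widehat\mu(\mathbf x,\mathbf z)=E[\widetilde Y\mid\widetilde{\mathbf x},\mathbf z]-E[\widetilde Y\mid\widetilde x_n].$$

In particular, the algorithms are exact under (A) and (B).

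### 3.3 Scope of the conditions

The next theorem shows that no weaker condition on $G$ can replace (A). It also gives a case in which the original identifiability hypothesis implies (A).

**Theorem 3.**

(a) If $G$ violates (A), there is a Gaussian model on $G$ that satisfies (B) and (C) but in which the first and last members of (3) differ.

(b) If $\mathbf X\subset Pa(Y)$, then (A) is equivalent to the identifiability of $P(Y\mid do(\mathbf X),\mathbf Z)$.

Condition (B) depends on both the outcome mechanism and the assignment of treatments. We can determine the mechanisms for which it holds regardless of the assignment.

**Theorem 4.**

(a) Condition (B) holds whenever

$$Y=g(\mathbf Z)+\beta\cdot\mathbf X+\varepsilon, \tag{4}$$

with $\varepsilon$ integrable and independent of $(\mathbf X,\mathbf Z)$. If $\mathbf V$ is nondegenerate Gaussian, both (B) and (C) hold.

(b) Conversely, fix a law $\nu$ for $\mathbf Z$, a Borel set $T$ with $0<\nu(T)<1$, and a conditional law $K(\,\cdot\mid\mathbf x,\mathbf z)$ for $Y$. For $t\in\mathbb R^n$, assign treatments by

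$$\mathbf X=\mathbf R+t\,1_T(\mathbf Z),$$

where $\mathbf R$ is a standard normal vector independent of $\mathbf Z$. Suppose that $Y$ is integrable and (B) holds for every $t$. Then there are $g$, $\beta$ and a single noise law for $\varepsilon$ such that $K(\,\cdot\mid\mathbf x,\mathbf z)$ is the law of $g(\mathbf z)+\beta\cdot\mathbf x+\varepsilon$ for $(\mathrm{Lebesgue}\otimes\nu)$-almost every $(\mathbf x,\mathbf z)$.

The proof of (a) iterates the computation of [Robinson 1988].

## 4 Counterexamples and Discussion

In Examples 1–4, $U,\varepsilon_1,\varepsilon_2,\varepsilon_3$ are independent standard normal variables, and $G$ is read from the equations. Each example satisfies (1). Each also meets the standing assumptions of the original paper: the density is positive, and no observed variable is a function of the others.

**Example 1 (failure of (II)).** Let

$$X=\varepsilon_1,\qquad Z=\varepsilon_2,\qquad Y=XZ+\varepsilon_3.$$

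The graph is $X\to Y\leftarrow Z$ with no unobserved variables, so the effect is identifiable. Since $E[X\mid Z]=E[Y\mid Z]=0$, we have $\widetilde X=X$ and $\widetilde Y=Y$. The first and last members of (3) are the laws

$$\mathcal N(xz,\,1)\qquad\text{and}\qquad\mathcal N(0,\,1+x^2),$$

where the second parameter is the variance. They differ for every $x\ne0$.

There is also a finite version. Take $X,Z$ to be independent fair signs, and let $Y$ be a sign with $P(Y=1\mid x,z)=(2+xz)/4$. Again nothing is subtracted. At $x=z=1$ and $S=\{1\}$, equation (3) says that $3/4=1/2$.

**Example 2 (failure of (I)).** Let $\mathbf Z=\mathbf U=\emptyset$ and

$$X_1=\varepsilon_1,\qquad X_2=\sqrt{1+X_1^2}\;\varepsilon_2,\qquad Y=X_1X_2+\varepsilon_3.$$

The effect is again identifiable. All three variables are centered and $E[X_2\mid X_1]=E[Y\mid X_1]=0$, so each equals its residual.

In an available graph on these variables, $X_1$ and $X_2$ would have no parents and would be independent. But $E[X_2^2\mid X_1]=1+X_1^2$. The last equality of (3) fails too: $E[Y\mid X_1,X_2]=X_1X_2$, whereas $E[Y\mid X_2]=0$ by symmetry in $X_1$.

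Examples 1 and 2 prove Theorem 1. ∎

**Example 3 (identifiability cannot replace (A)).** Consider the front-door model

$$X=U+\varepsilon_1,\qquad Z=X+\varepsilon_2,\qquad Y=Z+U+\varepsilon_3.$$

In every positive model on this graph, $U$ and $Z$ are independent given $X$. Hence

$$P(y\mid do(x),z)=\int p_Y(y\mid z,u)\,dP(u)=\int P(y\mid x',z)\,dP(x'),$$

and the effect is identifiable. In our model it is $\mathcal N(z,2)$. On the other hand,

$$\widetilde X=X-\tfrac23Z,\qquad\widetilde Y=Y-\tfrac43Z=\tfrac12\widetilde X+\left(U-\tfrac12X+\varepsilon_3\right).$$

The last bracket is independent of $(X,Z)$ and has variance $3/2$. Thus (B) and (C) hold, but the two ends of (3) have variances $2$ and $3/2$.

This example uses Pearl's intervention, to which the identifiability criteria quoted in the original paper refer. Section 2 of that paper writes intervention as division by $P(\mathbf x\mid pa_{\mathbf x})$, which is not valid in general with unobserved variables. If that formula is adopted as a definition, the divisor is free of $y$, so Lemma 1 below and Theorem 2 hold without (A). Examples 1 and 2 remain counterexamples.

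**Example 4 ($\widetilde{\mathbf U}$ cannot be kept).** Let

$$X=\varepsilon_1,\qquad Z=X+U+\varepsilon_2,\qquad Y=X+U+\varepsilon_3.$$

Here $\mathbf D=\{Y,Z\}$ and the model is Gaussian, so (A), (B) and (C) hold. The residuals

$$\widetilde X=X-Z/3,\qquad \widetilde U=U-Z/3,\qquad \widetilde Y=\widetilde X+\widetilde U+\varepsilon_3$$

are jointly independent of $Z$. Their covariance matrix and its inverse are

$$\frac13\begin{pmatrix}2&-1&1\\-1&2&1\\1&1&5\end{pmatrix},\qquad\begin{pmatrix}3&2&-1\\2&3&-1\\-1&-1&1\end{pmatrix}.$$

Neither has a zero entry. So no two residuals are independent given any set of the other variables, and they are pairwise adjacent in every DAG for their joint law with $Z$.

If $\widetilde U$ has no parent and $\widetilde X$ has no observed parent, the graph must contain $\widetilde X\leftarrow\widetilde U\to\widetilde Y$ and $\widetilde X\to\widetilde Y$. The effect of $\widetilde X$ on $\widetilde Y$ is then not identifiable, as the two models in the proof of Theorem 3(b) show with $m=1$.

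**The original simulation.** The experiment in [Kitazawa 2022] takes $Z$ uniform on $[0,1]$, $X=\sin Z+\varepsilon_X$ and $Y=XZ+\varepsilon_Y$, with independent centered noises. Then $h_0(z)=z\sin z$, $\widetilde X=\varepsilon_X$ and $\widetilde Y=Z\varepsilon_X+\varepsilon_Y$. Hence $h_1(s)=s/2$, and

$$E[Y\mid do(x),z]-\widehat\mu(x,z)=\left(z-\tfrac12\right)(x-\sin z).$$

The method is therefore biased in this model even with exact regressions. The bias vanishes identically in $x$ only at $z=1/2$, which is the one value for which results were reported.

## 5 Conclusion

Subtracting conditional means does not recover every identifiable causal effect. Under (A), it gives an invertible change of coordinates for the effect. Discarding all conditioning variables except the last treatment residual is valid exactly under (B), and an available graph on the residuals then exists exactly under (C). With a nonconstant covariate, the outcome mechanisms for which (B) holds under every assignment are the partially linear ones in (4).

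## Appendix A. Proof of Theorems

### A.1 Lemmas

**Lemma 1.** Under (A), $P(Y\mid do(\mathbf x),\mathbf z)=P(Y\mid\mathbf x,\mathbf z)$.

*Proof.* By (1), $Y$ has no children. A child in $\mathbf X$ would create a cycle, and a child in $\mathbf Z$ would descend from both $\mathbf X$ and $Y$.

No unobserved variable has children both inside and outside $\mathbf D$. Since the unobserved variables are independent, the observed density is $qr$, where

$$q=\int\prod_{V\in\mathbf D}p_V\,dP(\mathbf u),\qquad r=\int\prod_{V\in\mathbf V\setminus\mathbf D}p_V\,dP(\mathbf u).$$

By (A), the intervention deletes factors only from the second product. So the interventional density has the form $qr'$. Neither $r$ nor $r'$ involves $y$, because $Y$ lies in $\mathbf D$ and has no children. Normalizing either density in $y$ gives $q/\int q\,dy$. ∎

**Lemma 2.** $P(Y\in S\mid\mathbf x,\mathbf z)=P(\widetilde Y\in\widetilde S\mid\widetilde{\mathbf x},\mathbf z)$.

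*Proof.* Each step of the map $(\mathbf x,\mathbf z)\mapsto(\widetilde{\mathbf x},\mathbf z)$ subtracts functions of coordinates that the step leaves fixed. Adding them back inverts the step. The map is thus a Borel bijection with Borel inverse, and conditioning on either pair is the same. Given that pair, (2) makes $Y\in S$ equivalent to $\widetilde Y\in\widetilde S$. ∎

### A.2 The corrected theorem

*Proof of Theorem 2.* The two lemmas give

$$P(Y\in S\mid do(\mathbf x),\mathbf z)=P(\widetilde Y\in\widetilde S\mid\widetilde{\mathbf x},\mathbf z). \tag{5}$$

So the two ends of (3) agree exactly when (B) holds. In particular, (II) implies (B). In an available graph with no unobserved vertices, the $\widetilde X_i$ have no parents, so (I) implies (C).

Conversely, under (B) and (C) the law of $\widetilde{\mathbf V}$ is

$$\Big(\prod_{i=1}^nP(d\widetilde x_i)\Big)\,P(d\mathbf z\mid\widetilde{\mathbf x})\,P(d\widetilde y\mid\widetilde x_n). \tag{6}$$

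Order the covariates, and give each one all of $\widetilde{\mathbf X}$ and all earlier covariates as parents. Add the arrow $\widetilde X_n\to\widetilde Y$. By the chain rule, (6) factorizes along the resulting DAG $\widetilde G$.

No arrow enters $\widetilde{\mathbf X}$, and $\widetilde X_n\in An(\widetilde Y)$. For $i<n$, a path from $\widetilde X_i$ to $\widetilde Y$ passes through $\widetilde X_n$. A path between two parentless vertices contains a collider, so $\widetilde X_i\in Ind(\widetilde Y)$.

Intervening on $\widetilde{\mathbf X}$ and conditioning on it both remove the first product in (6). After $\mathbf z$ is integrated out, both leave $P(d\widetilde y\mid\widetilde x_n)$. This calculation applies to every model on $\widetilde G$, so the effect is identifiable, which completes (I). It also shows that the last three members of (3) agree. By (5) and (B), they equal the first. ∎

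*Proof of Corollary 1.* Taking means in (5) gives

$$E[Y\mid do(\mathbf x),\mathbf z]=c(\mathbf x,\mathbf z)+E[\widetilde Y\mid\widetilde{\mathbf x},\mathbf z].$$

Subtract $\widehat\mu(\mathbf x,\mathbf z)=c(\mathbf x,\mathbf z)+E[\widetilde Y\mid\widetilde x_n]$. ∎

### A.3 Scope of the conditions

We prove Theorem 4 first, since Theorem 3 uses its Gaussian case.

*Proof of Theorem 4.* (a) Absorb $E[\varepsilon]$ into $g$. Each residual step is linear, removes the term that is a function of the conditioning variables, and leaves $\varepsilon$ unchanged. Therefore

$$\widetilde Y^{(k)}=\sum_{i\ge k}\beta_i\widetilde X_i^{(k)}+\varepsilon\qquad(1\le k\le n).$$

At $k=n$ this reads $\widetilde Y=\beta_n\widetilde X_n+\varepsilon$. Since $\varepsilon$ is independent of $(\widetilde{\mathbf X},\mathbf Z)$, (B) follows.

If $\mathbf V$ is Gaussian, linear regression gives a representation (4). The $\widetilde X_i^{(1)}$ are centered and jointly Gaussian, so the later steps are Gram–Schmidt orthogonalization. The $\widetilde X_i$ are then uncorrelated and jointly Gaussian, which gives (C).

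(b) Let $\mu(\mathbf x,\mathbf z)$ be the mean of $K(\,\cdot\mid\mathbf x,\mathbf z)$, and let $L(\mathbf x,\mathbf z)$ be this law shifted to have mean zero.

For every $t$, the first residual step turns $\mathbf X$ into $\mathbf R$. Its coordinates are independent and centered, so $\widetilde{\mathbf X}=\mathbf R$. By (2) and (B), there are measurable $a_t,b_t,L_t$ such that, almost everywhere,

$$\mu(\mathbf r+t1_T(\mathbf z),\mathbf z)=a_t(\mathbf z)+b_t(\mathbf r),\qquad L(\mathbf r+t1_T(\mathbf z),\mathbf z)=L_t(\mathbf r). \tag{7}$$

The case $t=0$ gives $\mu(\mathbf x,\mathbf z)=a_0(\mathbf z)+b_0(\mathbf x)$ and $L(\mathbf x,\mathbf z)=L_0(\mathbf x)$ almost everywhere. Translations preserve Lebesgue null sets, so we may substitute these into (7).

Fix $t$. By Fubini's theorem, we can choose one $\mathbf z\in T$ and one $\mathbf z\notin T$ at which the resulting identities hold for almost every $\mathbf r$. Comparing them gives a constant $\gamma(t)$ with

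$$b_0(\mathbf r+t)-b_0(\mathbf r)=\gamma(t),\qquad L_0(\mathbf r+t)=L_0(\mathbf r)\qquad\text{for almost every }\mathbf r. \tag{8}$$

Applying (8) twice shows that $\gamma(s+t)=\gamma(s)+\gamma(t)$. Integrating its first identity over the unit cube shows that $\gamma$ is measurable. A measurable additive function on $\mathbb R^n$ is linear, so $\gamma(t)=\beta\cdot t$.

By Fubini's theorem again, some single $\mathbf r$ satisfies both identities in (8) for almost every $t$. Thus $b_0$ is affine and $L_0$ is constant almost everywhere. This is the asserted form of $K$. ∎

*Proof of Theorem 3.* Suppose that (A) fails. Choose a shortest chain of links $W_0,\dots,W_m=Y$ with $W_0\in\mathbf X$. Let $U_j$ be a common unobserved parent of $W_{j-1}$ and $W_j$. By minimality, the $W_j$ are distinct, the $U_j$ are distinct, and $W_1,\dots,W_{m-1}\in\mathbf Z$.

(a) Put $U_0=U_{m+1}=0$ and

$$W_j=U_j+U_{j+1}+\varepsilon_j\qquad(0\le j\le m).$$

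Take $U_1,\dots,U_m$, the $\varepsilon_j$ and all remaining variables to be independent standard normals. Conditions (B) and (C) hold by Theorem 4(a). No equation uses an observed parent, so $P(Y\mid do(\mathbf x),\mathbf z)$ does not depend on $\mathbf x$.

The covariance matrix $\Sigma$ of $(W_0,\dots,W_m)$ is positive definite and tridiagonal, with ones next to the diagonal. Deleting its first row and last column leaves a triangular matrix with unit diagonal. Hence $(\Sigma^{-1})_{m0}\ne0$.

The coefficient of $W_0$ in $E[Y\mid\mathbf X,\mathbf Z]$ is $-(\Sigma^{-1})_{m0}/(\Sigma^{-1})_{mm}$, so $P(Y\mid\mathbf x,\mathbf z)$ does depend on $\mathbf x$. By Lemma 2 and (B), the last member of (3) equals $P(Y\in S\mid\mathbf x,\mathbf z)$. It therefore differs from the first.

(b) Lemma 1 shows that (A) implies identifiability. For the converse we use the chain above and a parity construction of the kind used in [Shpitser and Pearl 2006a].

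Let $U_1,\dots,U_m$ and all variables off the chain be fair signs. Let $\eta_0,\dots,\eta_m,\eta'$ be signs with mean $1/2$. Take all of these independent, and put $U_0=U_{m+1}=1$. Define a model $M$ by

$$W_j=U_jU_{j+1}\eta_j\qquad(0\le j\le m).$$

Define $M'$ by removing the factor $U_1$ from the equation for $W_1$ and multiplying the right side of the equation for $Y$ by $W_0\eta'$. This is a model on $G$ because $W_0\in Pa(Y)$.

In both models, for fixed values of the $\eta$'s, the vector $(W_0,\dots,W_{m-1})$ is a bijective function of $(U_1,\dots,U_m)$. It is therefore uniform and independent of the $\eta$'s. The product $W_0\cdots W_m$ equals $\eta_0\eta_1\cdots\eta_m$ in $M$ and $\eta'\eta_1\cdots\eta_m$ in $M'$. So the two models have the same positive observed law.

Under $do(\mathbf x)$, let $w_0$ be the value assigned to $W_0$. The covariates are uniform in both models. However,

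$$W_1\cdots W_m=\begin{cases}U_1\eta_1\cdots\eta_m&\text{in }M,\\ w_0\,\eta'\eta_1\cdots\eta_m&\text{in }M',\end{cases}$$

and these have means $0$ and $2^{-(m+1)}w_0$. Since this product is a function of $(Y,\mathbf Z)$, the models disagree on $P(Y\mid do(\mathbf x),\mathbf z)$. The effect is not identifiable. ∎
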